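\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Central Limit Theorems for Expected Norms:\\ Dependence on the Dimension under $L_4$--$L_2$ Moment Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the normalized sum of $n$ independent copies of a centered isotropic vector $X\in\R^d$ whose one-dimensional marginals have fourth moment at most $L$. \cite{K23} used a ReLU representation to compare the expected Euclidean norm of $S_n$ with its Gaussian limit at the rate $1/n$. We determine how far this extends to other norms. If $|X|^2\le n$, the relative error is at most $CLd/n$ for every norm once $n\ge CLd$, and a matrix norm attains this order for $n\ge CLd^{3/2}$. Without boundedness, the worst relative error has order $Ld^2/(n\log^2d)$ for $n\ge Ld^2/\log^2 d$. The statements of sharpness assume that $d$ and $L$ exceed an absolute constant. No condition on the characteristic function is needed.
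\end{abstract}

\section{Introduction}
Suppose that $X_1,X_2,\ldots$ are independent copies of a random vector $X\in\R^d$ with mean zero and identity covariance. Let $S_n=n^{-1/2}\sum_{i=1}^nX_i$ and $Z\sim N(0,I_d)$. For every norm $f$ on $\R^d$, the central limit theorem implies that the relative error
\[
\cE_n(X,f):=\frac{\E f(S_n)}{\E f(Z)}-1
\]
tends to zero. The numerator is the expected supremum of the linear empirical process indexed by the dual unit ball, which is a Rademacher complexity when $X$ is symmetric. The denominator is the Gaussian width of that ball. A finite sample bound on $\cE_n$ therefore says when one of these may be replaced by the other.

Write $|\cdot|$ for the Euclidean norm, and let $\cP(d,L)$ be the class of vectors $X$ as above that satisfy
\begin{equation}\label{eq:L4}
\E\ip aX^4\le L|a|^4\quad\text{for all }a\in\R^d.
\end{equation}
\citet[Section 4.1]{K23} writes $|x|$ as an average of the ReLU functions $(\ip ax)_+$ and applies a univariate Edgeworth expansion in each direction. For $X\in\cP(d,L)$, this bounds $|\cE_n(X,|\cdot|)|$ by $CL/n$ plus a term involving the characteristic function of $X$. The main term is of order $1/n$ and is free of the dimension. We ask which of these two features survives for a norm that has no such representation.

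It turns out that the rate $1/n$ survives for every norm, and that the dimension cannot be avoided. The table gives the largest possible value of $|\cE_n(X,f)|$ over $X\in\cP(d,L)$, up to absolute constants, when $d$ and $L$ exceed an absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Setting & Worst error & Upper bound for & Lower bound for\\
\hline
Positive averages of ReLU functions & $L/n$ & $n\ge1$ & $n\ge L$\\
All norms, $|X|^2\le n$ & $Ld/n$ & $n\ge CLd$ & $n\ge CLd^{3/2}$\\
All norms & $Ld^2/(n\log^2d)$ & $n\ge CLd$ & $n\ge Ld^2/\log^2d$\\
\hline
\end{tabular}
\end{center}
The last two rows are our main results. For comparison, the sharp Wasserstein bound of \cite{FSWW26} gives $Cd\sqrt{L/n}$ for a general norm. That bound needs $n\gg d^2$ even when $|X|^2=d$ and $L$ is fixed, whereas the second row needs only $n\gg d$.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation and reviews earlier bounds. Section~\ref{sec:upper} states the upper bounds, and Section~\ref{sec:lower} gives the examples that match them. Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

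\section{Preliminaries}\label{sec:prelim}
The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $\|A\|_{S_q}$ and $\|A\|_\op$ for the Schatten and operator norms of a matrix. Isotropy is only a normalization. For a general covariance $\Sigma$, we restrict to its range and replace $(X,f)$ by $(\Sigma^{-1/2}X,f\circ\Sigma^{1/2})$.

If a vector $V$, centered or not, satisfies \eqref{eq:L4} and $V'$ is an independent copy, then
\begin{equation}\label{eq:mom}
\E[\ip aV^2|V|^2]\le Ld|a|^2,\qquad \E|V|^4\le Ld^2,\qquad \E\ip V{V'}^4\le L^2d^2 .
\end{equation}
The first two inequalities follow from Cauchy--Schwarz in coordinates, and the third by conditioning on $V'$. Since $\E f(Z)\ge\E|\ip aZ|$ for every $a$ in the dual unit ball, every norm satisfies
\begin{equation}\label{eq:lip}
f(x)\le\sqrt{\pi/2}\;\E f(Z)\,|x|.
\end{equation}
The following are the closest earlier approaches to $\cE_n$ that we know of.

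\paragraph{Integral representations.} \cite{BK23} and \cite{K23} reduce multivariate bounds to bounds for half-spaces or balls. For norms, the univariate input is the convergence of the first absolute moment, a classical subject \citep{vB65}. A norm is a positive average of ReLU functions only if it embeds isometrically into $L_1$. This excludes, for example, the maximum norm in dimension at least three.

\paragraph{Couplings and convex sets.} Building on \cite{Zhai18} and \cite{Bonis20}, \cite{FSWW26} prove that $W_2(S_n,Z)\le C(\E|X|^4/n)^{1/2}$. By \eqref{eq:mom} and \eqref{eq:lip}, this gives $|\cE_n|\le Cd\sqrt{L/n}$. \cite{Zh26} proves a bound of the same order for probabilities of convex sets, which include the sublevel sets of norms. Both results are sharp for their own distances under coordinatewise moment assumptions, which are weaker than \eqref{eq:L4}.

\paragraph{Suprema of processes.} \cite{Men20} compares Bernoulli and Gaussian suprema up to a constant factor under a condition on the increments, and \cite{Sh23} gives additive comparisons for independent coordinates. \cite{BM25} show that, under \eqref{eq:L4}, Rademacher complexities can be much larger than their Gaussian limits.

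\section{Upper Bounds}\label{sec:upper}
We first treat all norms, and then return to those with a ReLU representation.

\subsection{Arbitrary norms}
The following result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following hold for every $X\in\cP(d,L)$ and every norm $f$ on $\R^d$.
\begin{enumerate}
\item[(a)] For all $n\ge1$, $\cE_n(X,f)\ge-CLd/n$.
\item[(b)] For all $n\ge CLd$ and $\lambda\ge1$,
\[
\cE_n(X,f)\le e^{C\lambda}\frac{Ld}n+\frac{2\sqrt n\,\E[f(X)\one\{|X|^2>\lambda n\}]}{\E f(Z)}.
\]
\item[(c)] For all $n\ge CLd$ and $d\ge2$, $|\cE_n(X,f)|\le CLd^2/(n\log^2d)$.
\end{enumerate}
\end{theorem}

Take $\lambda=1$ and $n\ge CLd$. If $|X|^2\le n$, the last term in (b) vanishes and $|\cE_n|\le CLd/n$. In general, \eqref{eq:lip} bounds that term by $Cn^{-1}\E[|X|^4\one\{|X|^2>n\}]$, so every fixed $X\in\cP(d,L)$ satisfies
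\begin{equation}\label{eq:fixed}
\limsup_{n\to\infty}\,n\sup_f|\cE_n(X,f)|\le CLd .
\end{equation}
If $X$ is log-concave, then $L\le C$ and $\PP(|X|\ge t)\le e^{-ct}$ for $t\ge C\sqrt d$ \citep{Pao06}. In that case $|\cE_n|\le Cd/n$ for all norms and all $n\ge Cd$.

The proof measures a test function by the nuclear norm of its Hessian. This is a multivariate version of the ideal metric of order two discussed by \cite{K23}. It suits norms because the Hessian of a convex function is positive semidefinite, so that its nuclear norm is the Laplacian. Two estimates carry the argument. Lemma~\ref{lem:curv} converts a bound on the effect of one more summand into a bound on this Laplacian, and takes the place of Cram\'er's condition. Lemma~\ref{lem:skew} shows that the square of the skewness term costs only $Ld$, although the squared Hilbert--Schmidt norm of $\E X^{\otimes3}$ can be of order $Ld^{3/2}$.

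The other tools are borrowed. We use the expansion of convolution powers of \cite{Ber51}, Hermite computations of the kind in \cite{Zhai18} and \cite{Bonis20}, and the idea of matching three moments by a law with a Gaussian component \citep{Zh20}.

\subsection{Application to ReLU averages}
Theorem~\ref{thm:upper} with $d=1$ gives the first row of the table (see Appendix~\ref{app:relu}). This is essentially a univariate fact, and we include it for comparison.

\begin{proposition}\label{prop:relu}
Suppose that the norm $f$ has the form $f(x)=\int(\ip ax)_+\,\pi(da)$ for a finite positive measure $\pi$ on the unit sphere. Then $|\cE_n(X,f)|\le CL/n$ for all $X\in\cP(d,L)$ and $n\ge1$. Conversely, for $L\ge6$ there is an $X\in\cP(d,L)$ with $\cE_n(X,f)\le-cL/n$ for every norm $f$ and every $n\ge L$.
\end{proposition}

Thus the characteristic function term in the Euclidean bound of \cite{K23} can be dropped. The remaining absolute error $L\sqrt d/n$ for isotropic vectors cannot be improved.

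\section{Lower Bounds}\label{sec:lower}
The factor $d$ is caused by skewness, and the factor $d^2/\log^2d$ by rare large summands. We give an example of each kind.

\subsection{Light tails}
For a symmetric $k\times k$ matrix $H$ with zero diagonal, set
\begin{equation}\label{eq:norm}
f(H)=\bigl(\tr|H|^3+|\tr H^3|\bigr)^{1/3}.
\end{equation}
This is a norm in dimension $d=\binom k2$, and it is within a factor $2^{1/3}$ of the Schatten $3$-norm. We apply it to a Wishart-type matrix with added Gaussian noise. The statistic $\tr H^3$ is the signed triangle count that governs the transition from Wishart to Gaussian matrices \citep{BDER16}. Its mean is of order $k^3/\sqrt n$ and its standard deviation is of order $k^{3/2}$, while $\tr|H|^3$ is of order $k^{5/2}$. The absolute value in \eqref{eq:norm} responds quadratically to a small shift of the mean, which suggests a relative error of order $k^2/n$. Appendix~\ref{app:light} proves this.

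\begin{theorem}\label{thm:light}
There are absolute constants $c,C>0$ with the following property. For all $d,L\ge C$, there are a vector $X\in\cP(d,L)$, which is the sum of a bounded vector and a Gaussian vector, and a norm $f$ such that
\[
\cE_n(X,f)\ge c\,\frac{Ld}n\qquad\text{for all }n\ge CLd^{3/2}.
\]
For each such $n$, the same inequality holds for some norm and some $X\in\cP(d,L)$ with $|X|^2\le n$.
\end{theorem}

\subsection{Heavy tails}
Condition \eqref{eq:L4} limits the size of rare summands in each direction, but it allows them to be spread over many more than $d$ directions. A maximum over polynomially many directions detects all of them and has Gaussian mean at most $C\sqrt{\log d}$. The next two results are proved in Appendix~\ref{app:heavy}.

\begin{theorem}\label{thm:heavy}
There are absolute constants $c,C>0$ with the following property. For all $d\ge C$, there is a norm $f$ on $\R^d$ such that, for all $L\ge6$ and $n\ge Ld^2/\log^2d$,
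\[
\sup_{X\in\cP(d,L)}\cE_n(X,f)\ge c\,\frac{Ld^2}{n\log^2d}.
\]
\end{theorem}

Together with Theorem~\ref{thm:upper} and \eqref{eq:fixed}, the two examples show that the order of limit and supremum matters. For $d,L\ge C$, with suprema over $X\in\cP(d,L)$ and all norms,
\[
\sup_{X,f}\,\limsup_{n\to\infty}\,n|\cE_n(X,f)|\asymp Ld,
\qquad
\limsup_{n\to\infty}\,\sup_{X,f}\,n|\cE_n(X,f)|\asymp\frac{Ld^2}{\log^2d}.
\]

Both examples have a positive error. A standard counting argument shows that the factor $Ld$ in the one-sided bound of Theorem~\ref{thm:upper}(a) can be lowered by at most a logarithm.

\begin{proposition}\label{prop:count}
For $d\ge C$ and $L\ge3$, there are a vector $X\in\cP(d,L)$ with $|X|^2\le Ld$ and a norm $f$ such that $\cE_n(X,f)\le-1/2$ for all $n\le cLd/\log d$.
\end{proposition}

\section{Discussion}\label{sec:disc}
The rate $1/n$ for the expected Euclidean norm extends to all norms under \eqref{eq:L4}. In the ranges shown in the table, the extension costs a factor $d$ for bounded summands and a factor $d^2/\log^2d$ in general. Two gaps remain. We do not know whether the bound $Ld/n$ for bounded summands is attained when $Ld\ll n\ll Ld^{3/2}$. We also do not know where the best factor in Theorem~\ref{thm:upper}(a) lies between $Ld/\log d$ and $Ld$. Finally, our proof uses exchangeability of the summands in \eqref{eq:loo}, so it does not cover sums that are not identically distributed.

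\newpage
\appendix

\section{Smoothing Lemmas}\label{app:smooth}
A finite signed measure $\pi$ acts on functions by $\pi F(x)=\int F(x+y)\,\pi(dy)$. We write $\|\pi\|_\TV=|\pi|(\R^d)$, so that $\|\pi F\|_\infty\le\|\pi\|_\TV\|F\|_\infty$. Let $P_s=N(0,sI_d)$. These operators commute with each other and with differentiation.

Call $F$ \emph{smooth} if its derivatives of every positive order exist and are bounded. If $F$ is Lipschitz and $s>0$, then $P_sF$ is smooth. For smooth $F$, put
\[
[F]=\sup_x\|\nabla^2F(x)\|_{S_1}.
\]
Then $[\pi F]\le[F]$ for a probability measure $\pi$ with a finite mean. If $F$ is convex, then $[F]=\sup_x\tr\nabla^2F(x)$. For a random vector $V$, define the cubic Taylor term and the remainder after it by
\[
\tau_VF(x)=\frac16\E D^3F(x)[V^{\otimes3}],\qquad
R_VF(x)=\E F(x+V)-\sum_{j=0}^3\frac1{j!}\E D^jF(x)[V^{\otimes j}].
\]
Throughout, $L\ge1$.

\begin{lemma}\label{lem:convex}
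If $F$ is convex and Lipschitz and $s>0$, then
\[
0\le P_sF-F\le\tfrac32s[P_sF]\qquad\text{and}\qquad[P_{s/4}F]\le6[P_sF].
\]
If $f$ is a norm, then $[P_sf]\le s^{-1/2}\E f(Z)$.
\end{lemma}
\begin{proof}
Fix $x$. The function $\phi(r)=\E F(x+rZ)$ is even and convex. Hence
\[
0\le P_sF-F\le P_{4s}F-P_sF=\frac12\int_s^{4s}\tr\nabla^2P_tF\,dt\le\tfrac32s[P_sF].
\]
For $r>0$, the heat equation gives $\phi'(r)=r\tr\nabla^2P_{r^2}F(x)$. By convexity, $r\phi'(r)\le\phi(2r)-\phi(r)\le\phi(2r)-\phi(0)$. Taking $r^2=s/4$ and using the first claim gives the second. For a norm, $\phi'\le\E f(Z)$ by the triangle inequality, which gives the third.
\end{proof}

For fixed $s>0$, expand $\exp(\ip vz/\sqrt s-|v|^2/(2s))=\sum_{j\ge0}h_j(v,z)$, where $h_j$ is homogeneous of degree $j$ in $v$. A Gaussian change of measure gives
\begin{equation}\label{eq:hermite}
\begin{gathered}
P_sF(x+v)=\E\Bigl[F(x+\sqrt sZ)\sum_{j\ge0}h_j(v,Z)\Bigr],\\
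\E[h_j(v,Z)h_k(v',Z)]=\one\{j=k\}\frac{\ip v{v'}^j}{j!\,s^j}.
\end{gathered}
\end{equation}
The term with index $j$ in the first formula is the Taylor term of order $j$.

\begin{lemma}\label{lem:rem}
Let $s\ge8d$ and $\lambda\ge1$. Let $V=U+AZ$, where $\|A\|_\op\le1$ and $U$ is independent of $Z$, satisfies \eqref{eq:L4}, and has $|U|^2\le\lambda s$. Then $R_VP_s$ is a signed measure, and for smooth $F$,
\[
\|R_VP_s\|_\TV\le e^{C\lambda}\frac{Ld}{s^2},\qquad
\|R_VP_sF\|_\infty\le e^{C\lambda}\frac{Ld}s\sup_x\|\nabla^2F(x)\|_{S_2}\le e^{C\lambda}\frac{Ld}s[F].
\]
\end{lemma}
\begin{proof}
Let $V'=U'+AZ'$ be an independent copy of $V$. Put $\xi=\ip V{V'}$ and $\beta^2=\E[\xi^4e^{|\xi|/s}]$. We have $|\xi|\le2\lambda s+|Z|^2+|Z'|^2$. Weighting by $e^{|Z|^2/s}$ multiplies the covariance of $Z$ by $(1-2/s)^{-1}\le2$ and the total mass by $(1-2/s)^{-d/2}\le2$. After this change of covariance, $V$ satisfies \eqref{eq:L4} with constant $CL$. So \eqref{eq:mom} gives $\beta\le Ce^\lambda Ld$. Also $\E e^{|V|^2/(2s)}<\infty$, which justifies averaging the series in \eqref{eq:hermite} over $V$ in the Gaussian $L_2$ space.

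By \eqref{eq:hermite}, $R_VP_sF(x)=\E[F(x+\sqrt sZ)q(Z)]$ with $q(z)=\E\sum_{j\ge4}h_j(V,z)$. The first claim follows from
\[
\E q(Z)^2=\E\sum_{j\ge4}\frac{\xi^j}{j!\,s^j}\le\frac{\beta^2}{s^4}.
\]
For the second, let $\psi(u)=\ip{\nabla^2P_sF(x+uV)}{VV^\top}$. Taylor's formula and \eqref{eq:hermite} give
\begin{align*}
R_VP_sF(x)&=\int_0^1(1-u)\,\E[\psi(u)-\psi(0)-u\psi'(0)]\,du\\
&=\int_0^1(1-u)\,\E\ip{\nabla^2F(x+\sqrt sZ)}{Q_u(Z)}\,du,
\end{align*}
where $Q_u(z)=\E[VV^\top\sum_{j\ge2}h_j(uV,z)]$. Finally,
\[
\E\|Q_u(Z)\|_{S_2}^2=\E\Bigl[\xi^2\sum_{j\ge2}\frac{(u^2\xi)^j}{j!\,s^j}\Bigr]\le\frac{\beta^2}{s^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:skew}
Let $U$ satisfy \eqref{eq:L4} and $\E UU^\top\preceq I_d$. For $s>0$ and smooth $F$,
\[
\|\tau_UP_s\|_\TV\le\Bigl(\frac{Ld^{3/2}}{s^3}\Bigr)^{1/2},\qquad
\|\tau_UP_sF\|_\infty\le\Bigl(\frac{Ld}s\Bigr)^{1/2}[F],\qquad
\|\tau_U^2P_{3s}F\|_\infty\le\frac{Ld}{s^2}[F].
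\]
\end{lemma}
\begin{proof}
Let $\xi=\ip U{U'}$ for an independent copy $U'$. Then $\E\xi^2\le d$ and $\E\xi^4\le L^2d^2$. By \eqref{eq:hermite}, $\|\tau_UP_s\|_\TV^2\le\E\xi^3/(6s^3)$, and the first bound follows from Cauchy--Schwarz.

For a symmetric matrix $A$, write $\partial_AF=\ip{\nabla^2F}A$. Let $G(z)=\E[\ip UzUU^\top]$. Gaussian integration by parts gives
\begin{equation}\label{eq:tau}
6\tau_UP_sF(x)=s^{-1/2}\,\E\bigl[(\partial_{G(Z)}F)(x+\sqrt sZ)\bigr].
\end{equation}
The second bound follows because $\|G(z)\|_\op\le\sqrt L|z|$.

For the third bound, write $G(z)=\sum_kz_kG_k$ and put $\Lambda=\sum_kG_k^2=\E[\xi^2UU'^\top]$. For every matrix $B$,
\[
\ip\Lambda B\le(\E\xi^4)^{1/2}\bigl(\E(U^\top BU')^2\bigr)^{1/2}\le Ld\,\|B\|_{S_2}.
\]
So $\|\Lambda\|_{S_2}\le Ld$. Since $\tr(G_kG_lG_kG_l)\le\tr(G_k^2G_l^2)$, Wick's formula gives
\begin{equation}\label{eq:S4}
\E\|G(Z)\|_{S_4}^4\le3\tr\Lambda^2\le3L^2d^2 .
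\end{equation}
We claim that, for all symmetric $A$ and $B$,
\begin{equation}\label{eq:AB}
\|\partial_A\partial_BP_sF\|_\infty\le4\sqrt2\,s^{-1}[F]\bigl(\|A\|_{S_4}^2+\|B\|_{S_4}^2\bigr).
\end{equation}
Take spectral decompositions $A=\sum_ia_iu_iu_i^\top$ and $B=\sum_jb_jv_jv_j^\top$, listing only nonzero eigenvalues, in order of decreasing absolute value. Then $\partial_A\partial_B=\sum_{i,j}a_ib_j\partial_{u_i}^2\partial_{v_j}^2$, where $\partial_u$ is the derivative in direction $u$. Put $\chi_j=\ip{v_j}Z^2-1$. After two integrations by parts in direction $v_j$, the pairs with $|a_i|\le|b_j|$ contribute
\[
s^{-1}\,\E\sum_i\omega_i\,\partial_{u_i}^2F(x+\sqrt sZ),\qquad \omega_i=a_i\sum_{j:\,|b_j|\ge|a_i|}b_j\chi_j .
\]
Since $\sum_i|\partial_{u_i}^2F|\le[F]$, this is at most $s^{-1}[F]\,\E\max_i|\omega_i|$ in absolute value. The $\chi_j$ are independent with mean zero and variance two, so $N_k=\sum_{j\le k}|b_j|b_j\chi_j$ is a martingale. Summation by parts gives
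\[
\Bigl|\sum_{j\le k}b_j\chi_j\Bigr|=\Bigl|\frac{N_k}{|b_k|}-\sum_{j<k}N_j\Bigl(\frac1{|b_{j+1}|}-\frac1{|b_j|}\Bigr)\Bigr|\le\frac2{|b_k|}\max_j|N_j|.
\]
Hence $\max_i|\omega_i|\le2\max_j|N_j|$, and Doob's $L_2$ inequality gives $\E\max_i|\omega_i|\le4\sqrt2\|B\|_{S_4}^2$. The pairs with $|a_i|>|b_j|$ are treated in the same way with $A$ and $B$ exchanged. This proves \eqref{eq:AB}.

Applying \eqref{eq:tau} twice, with an independent copy $Z'$ of $Z$, gives
\[
36\,\tau_U^2P_{3s}F(x)=s^{-1}\,\E\bigl[(\partial_{G(Z)}\partial_{G(Z')}P_sF)(x+\sqrt sZ+\sqrt sZ')\bigr].
\]
By \eqref{eq:S4} and \eqref{eq:AB}, the right side is at most $8\sqrt6\,Ld\,s^{-2}[F]$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:curv}
There is an absolute constant $C_0\ge81$ with the following property. Let $\mu$ be the law of $X\in\cP(d,L)$ and let $m=C_0Ld$. If $F$ is convex and Lipschitz and $\mu F-F\le\kappa$ everywhere, then $[P_mF]\le4\kappa$.
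\end{lemma}
\begin{proof}
Let $\Phi=P_mF$, so that $\mu\Phi-\Phi\le\kappa$. Let $U=X\one\{|X|^2\le16Ld\}$. By \eqref{eq:mom}, $\frac{15}{16}I_d\preceq\E UU^\top\preceq I_d$. The function $y\mapsto\Phi(x+y)-\Phi(x)-\ip{\nabla\Phi(x)}y$ is nonnegative and vanishes at zero. Its mean at $X$ is therefore at least its mean at $U$. As $\E X=0$, this gives
\[
\kappa\ge\tfrac{15}{32}\tr\nabla^2\Phi(x)+\tau_U\Phi(x)+R_U\Phi(x).
\]
Write $\Phi=P_{3m/4}(P_{m/4}F)$. By Lemmas~\ref{lem:convex}--\ref{lem:skew}, the sum of the last two terms has absolute value at most $CC_0^{-1/2}[P_{m/4}F]\le6CC_0^{-1/2}[\Phi]$. This is at most $[\Phi]/8$ if $C_0$ is large. Since $[\Phi]$ is finite, taking the supremum over $x$ gives $\kappa\ge\frac{11}{32}[\Phi]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the identity of \cite{Ber51}, which follows by induction on $n$. For commuting operators $\mu$ and $\nu$ and $1\le r\le n$,
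\begin{equation}\label{eq:berg}
\mu^n=\sum_{j=0}^{r-1}\binom nj\nu^{n-j}(\mu-\nu)^j+\sum_{k=0}^{n-r}\binom{k+r-1}{r-1}\mu^{n-r-k}\nu^k(\mu-\nu)^r .
\end{equation}
The coefficients in the last sum add up to $\binom nr$. We begin with bounded summands.

\begin{proposition}\label{prop:bounded}
There are absolute constants $C,C_1$ such that, if $X\in\cP(d,L)$, $\lambda\ge1$, $n\ge C_1Ld$ and $|X|^2\le\lambda n$, then $|\cE_n(X,f)|\le e^{C\lambda}Ld/n$ for every norm $f$.
\end{proposition}
\begin{proof}
Normalize so that $\E f(Z)=1$. Let $\mu$ be the law of $X$, and put
\[
T_j=X_1+\cdots+X_j,\qquad\alpha=\E f(T_n),\qquad\kappa=\frac{\alpha+\sqrt n}n,\qquad m=C_0Ld.
\]
Assume $n\ge100m$. We must show that $|\alpha-\sqrt n|\le e^{C\lambda}Ld/\sqrt n$.

\emph{Step 1: smoothing.} The vector $T_{j+1}$ is the average over $i\le j+1$ of the vectors $(1+1/j)(T_{j+1}-X_i)$. By convexity and the triangle inequality,
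\begin{equation}\label{eq:loo}
\mu^{j+1}f(x)\le\E f\bigl(x+(1+1/j)T_j\bigr)\le\mu^jf(x)+\E f(T_j)/j .
\end{equation}
By Jensen's inequality, $\E f(T_j)\le\alpha$ for $j\le n$. Lemma~\ref{lem:curv} applied to $\mu^jf$ therefore gives
\begin{equation}\label{eq:curv}
[P_m\mu^jf]\le16\kappa\qquad\text{for }n/4\le j\le n.
\end{equation}
By Lemma~\ref{lem:convex}, it follows that
\begin{equation}\label{eq:step1}
|P_{3m}\mu^nf(0)-\alpha|\le CLd\,\kappa .
\end{equation}

\emph{Step 2: a law with a Gaussian component.} Let $B=\{|X|^2\le16Ld\}$ and $q=\PP(B)\ge15/16$. Let $Y$ have the law of $X$ given $B$, with mean $b$ and covariance $\Sigma$. For unit vectors $a$, \eqref{eq:mom} and Cauchy--Schwarz give
\begin{equation}\label{eq:tail}
\E[\ip aX^2\one_{B^c}]\le1/16,\qquad|\E[\ip aX\one_{B^c}]|\le1/16.
\end{equation}
Hence $|b|\le1/15$ and $I_d/2\preceq\Sigma\preceq2I_d$. Let $\theta$ equal $2$ with probability $1/8$ and $0$ otherwise. With $\theta,Y,Z$ independent, put
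\[
Y^*=b+\theta(Y-b)+(\Sigma/2)^{1/2}Z,\qquad\nu=q\,\PP(Y^*\in\cdot)+\PP(X\in\cdot\,,\,B^c).
\]
Since $\E\theta^2=1/2$ and $\E\theta^3=1$, the vectors $Y$ and $Y^*$ have the same moments up to order three. Thus $\rho:=\mu-\nu=q(R_Y-R_{Y^*})$. Both $Y$ and $b+\theta(Y-b)$ have squared length at most $81Ld$ and satisfy \eqref{eq:L4} with constant $CL$. Lemma~\ref{lem:rem} gives
\begin{equation}\label{eq:rho}
\|\rho P_s\|_\TV\le CLd/s^2,\qquad\|\rho P_sF\|_\infty\le C(Ld/s)[F]\qquad\text{for }s\ge m.
\end{equation}
The law of $Y^*$ has $P_{1/4}$ as a convolution factor. So $\nu^k$ is a mixture
\begin{equation}\label{eq:mix}
\nu^k=\E[P_{K/4}\,\pi_K],\qquad K\sim\mathrm{Bin}(k,q),
\end{equation}
where the $\pi_K$ are probability measures. By Hoeffding's inequality, $\PP(K<k/2)\le e^{-k/4}$.

\emph{Step 3: from $\mu$ to $\nu$.} By \eqref{eq:mix}, $P_{3m}\nu^k=\E[P_{3s}\pi_K]$ with the random variance $s=m+K/12\le m+k$. We have $s\ge(m+k)/24$ when $K\ge k/2$, and always $s\ge(m+k)/(1+k)$. Therefore
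\begin{equation}\label{eq:negmom}
\E s^{-a}\le C(m+k)^{-a}\qquad\text{for }a\in\{3/2,\,7/2\}.
\end{equation}
Apply \eqref{eq:berg} with $r=2$ to $P_{3m}f$. For the linear term, take $k=n-1$. Then \eqref{eq:rho} and Lemma~\ref{lem:convex} give
\[
n\|\rho\,\nu^{n-1}P_{3m}f\|_\infty\le CnLd\,\E s^{-3/2}\le CLd/\sqrt n\le CLd\,\kappa.
\]
For the quadratic terms, let $j=n-2-k$. We have
\[
[P_s\pi_K\mu^jf]\le16\kappa\sqrt{(m+k)/s}.
\]
If $j\ge n/4$, this follows from \eqref{eq:curv}. Otherwise $k\ge n/2$, and it follows from $[P_sf]\le s^{-1/2}\le\kappa\sqrt{n/s}$. Now write $\rho^2P_{3s}=(\rho P_s)(\rho P_s)P_s$ and use each bound in \eqref{eq:rho} once. With \eqref{eq:negmom}, this gives
\[
\|\rho^2\mu^j\nu^kP_{3m}f\|_\infty\le CL^2d^2\kappa\,(m+k)^{-3}.
\]
Since $\sum_{k\ge0}(k+1)(m+k)^{-3}\le C/m$, we conclude that
\begin{equation}\label{eq:step3}
\|(\mu^n-\nu^n)P_{3m}f\|_\infty\le CLd\,\kappa .
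\end{equation}

\emph{Step 4: from $\nu$ to the Gaussian.} Write $\delta:=\nu-P_1=\tau+R$, where $\tau=\tau_X$ and $R=R_X-R_Z-\rho$. From now on, $s=n/100$. Lemma~\ref{lem:rem} and \eqref{eq:rho} give
\[
\|RP_s\|_\TV\le e^{C\lambda}Ld/n^2,\qquad\|RP_sF\|_\infty\le e^{C\lambda}(Ld/n)[F].
\]
Apply \eqref{eq:berg} with $r=2$ to the pair $(\nu,P_1)$ and the function $P_{3m}f$. Since $P_tf$ is even, $\tau P_tf(0)=0$ for $t>0$. So the linear term at the origin has absolute value
\[
n|RP_{3m+n-1}f(0)|\le e^{C\lambda}Ld/\sqrt n.
\]
For the quadratic terms, we use the factorization
\begin{equation}\label{eq:factor}
\delta^2P_{4s}f=\tau^2P_{3s}(P_sf)+(RP_s)\bigl((2\tau+R)P_s\bigr)(P_{2s}f).
\end{equation}
Together with Lemmas~\ref{lem:convex} and~\ref{lem:skew}, it gives $\|\delta^2P_{4s}f\|_\infty\le e^{C\lambda}Ld\,n^{-5/2}$.

For $j+k=n-2$, \eqref{eq:mix} gives $\nu^jP_k=\E[P_{k+K/4}\pi_K]$ with $K\sim\mathrm{Bin}(j,q)$. Either $k\ge n/4$ or $j\ge n/2$, so $k+K/4\ge4s$ outside an event of probability at most $e^{-n/8}$. On that event we use $\|\delta^2f\|_\infty\le2\|\delta f\|_\infty\le C\sqrt d$, which follows from \eqref{eq:lip}. The quadratic terms thus total at most $n^2(e^{C\lambda}Ld\,n^{-5/2}+C\sqrt d\,e^{-n/8})$. As $P_{n+3m}f(0)=\sqrt{n+3m}$, we obtain
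\begin{equation}\label{eq:step4}
|\nu^nP_{3m}f(0)-\sqrt n|\le e^{C\lambda}Ld/\sqrt n .
\end{equation}

Adding \eqref{eq:step1}, \eqref{eq:step3} and \eqref{eq:step4} gives
\[
|\alpha-\sqrt n|\le\frac{CLd}n\bigl(|\alpha-\sqrt n|+2\sqrt n\bigr)+e^{C\lambda}\frac{Ld}{\sqrt n}.
\]
The factor $CLd/n$ does not depend on $\lambda$, and it is at most $1/2$ if $C_1$ is large. The result follows.
\end{proof}

We now deduce the theorem. Normalize again so that $\E f(Z)=1$. Given a centered vector $\widetilde X$ with covariance $(1-\epsilon)I_d\preceq\widetilde\Sigma\preceq I_d$, where $\epsilon\le1/2$, let $\widetilde S_n$ be its normalized sum. Put $X^\circ=\widetilde\Sigma^{-1/2}\widetilde X$ and $f^\circ=f\circ\widetilde\Sigma^{1/2}$. By Jensen's inequality, the Gaussian mean of $f$ is monotone in the covariance. Hence
\begin{equation}\label{eq:white}
\E f(\widetilde S_n)=\bigl(1+\cE_n(X^\circ,f^\circ)\bigr)\E f^\circ(Z),\qquad1-\epsilon\le\E f^\circ(Z)\le1 .
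\end{equation}

\paragraph{Part (a).} Since $\cE_n\ge-1$, we may assume that $n\ge CLd$. Let $D$ be the union of $\{|X|^2>n\}$ and an independent event of probability $1/n$. Put $\widetilde X=X\one_{D^c}+\E[X\mid D]\one_D$. This is a conditional expectation of $X$. So it is centered, satisfies \eqref{eq:L4} and $\widetilde\Sigma\preceq I_d$, and has $\E f(\widetilde S_n)\le\E f(S_n)$.

By Cauchy--Schwarz and isotropy, $|\E[X\mid D]|^2\le1/\PP(D)\le n$, so $|\widetilde X|^2\le n$. By \eqref{eq:mom}, $\E[XX^\top\one_D]\preceq n^{-1}(Ld+1)I_d$, so we can take $\epsilon=2Ld/n$. Then $X^\circ\in\cP(d,4L)$ and $|X^\circ|^2\le2n$. Proposition~\ref{prop:bounded} and \eqref{eq:white} prove (a).

\paragraph{Part (b).} For $t\ge16Ld$, let $U=X\one\{|X|^2\le t\}$ and $\widetilde X=U-\E U$. As in \eqref{eq:tail}, $|\E U|\le1/16$ and $I_d/2\preceq\widetilde\Sigma\preceq I_d$. Thus $X^\circ\in\cP(d,64L)$ and $|X^\circ|^2\le8t$. The vector $X-\widetilde X$ is $X\one\{|X|^2>t\}$ minus its mean. The triangle inequality and \eqref{eq:white} give
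\begin{equation}\label{eq:trunc}
\cE_n(X,f)\le\cE_n(X^\circ,f^\circ)+\frac{2\sqrt n\,\E[f(X)\one\{|X|^2>t\}]}{\E f(Z)}.
\end{equation}
Take $t=\lambda n$ and apply Proposition~\ref{prop:bounded}.

\paragraph{Part (c).} Sudakov's inequality \citep[Theorem 3.18]{LT91} says that an $\epsilon$-separated subset $\mathcal N$ of the dual unit ball satisfies $\epsilon\sqrt{\log\#\mathcal N}\le C\,\E f(Z)$. So for $\epsilon=C/\sqrt{\log d}$, this ball contains an $\epsilon$-net $\mathcal N$ with at most $d$ points. Then $f(x)\le\max_{a\in\mathcal N}|\ip ax|+\epsilon|x|$. By \eqref{eq:L4}--\eqref{eq:lip},
\[
\E f(X)^4\le C(Ld+\epsilon^4Ld^2)\le CLd^2/\log^2d.
\]
By the inequalities of H\"older and Markov, the last term in (b) is at most
\[
C\sqrt n\Bigl(\frac{Ld^2}{\log^2d}\Bigr)^{1/4}\Bigl(\frac{Ld^2}{\lambda^2n^2}\Bigr)^{3/4}=\frac{CLd^2}{n\lambda^{3/2}\sqrt{\log d}}.
\]
Choose $\lambda=1+c\log d$, with $c$ so small that the first term in (b) is at most $CLd^{3/2}/n$. Together with (a), this proves (c).\qed

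\section{Proof of Proposition~\ref{prop:relu}}\label{app:relu}
In dimension one, $\sqrt n\,\E[|X|\one\{X^2>n\}]\le L/n$. Theorem~\ref{thm:upper} therefore gives $|\cE_n(X,|\cdot|)|\le CL/n$ for $n\ge CL$. For smaller $n$ this holds because $\E|S_n|\le1$. Apply it to $\ip aX$, note that $\E(\ip a{S_n})_+=\frac12\E|\ip a{S_n}|$, and integrate against $\pi$.

For the converse, let $\ell=L/3\ge2$ and $X=\sqrt\ell\,\eta Z$, where $\eta\sim\mathrm{Bernoulli}(1/\ell)$ is independent of $Z$. Then $X\in\cP(d,L)$, and $S_n$ has the law of $\sqrt VZ$ with $V=(\ell/n)\sum_i\eta_i$ independent of $Z$. Let $v=\operatorname{Var}V=(\ell-1)/n$. For $n\ge L$, we have $\E(V-1)^4\le3v^2+\ell^3/n^3\le7v^2$. H\"older's inequality then gives $(\E|V-1|)^2\ge v/7$. For every norm,
\[
-\cE_n=1-\E\sqrt V=\tfrac12\E(\sqrt V-1)^2\ge\frac{(\E|V-1|)^2}{2\,\E(\sqrt V+1)^2}\ge\frac v{56}\ge\frac{cL}n.
\]
This proves the proposition.\qed

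\section{Proof of Theorem~\ref{thm:light}}\label{app:light}
We use three standard facts.
\begin{itemize}
\item For $q\ge2$, a polynomial $Q$ of degree $j$ in independent signs or standard Gaussians satisfies $\|Q\|_{L_q}\le(q-1)^{j/2}\|Q\|_{L_2}$ \citep{OD14}.
\item A $C^1$ function $g$ of polynomial growth satisfies $\|g(Z)-\E g(Z)\|_{L_4}\le C\|\,|\nabla g(Z)|\,\|_{L_4}$ \citep{Pis86}.
\item A symmetric $k\times k$ matrix $H$ with zero diagonal and independent standard Gaussian entries above the diagonal satisfies $\E\|H\|_\op^8\le Ck^4$.
\end{itemize}

\emph{Step 1: the norm.} Suppose first that $d=\binom k2$ with $k$ large. Index the coordinates by the edges of the complete graph on $k$ vertices, and identify $x\in\R^d$ with the symmetric matrix $H$ that has these entries and zero diagonal. Put
\[
g(x)=\tr|H|^3,\qquad p(x)=\tfrac16\tr H^3=\sum_{\text{triangles }\{e,e',e''\}}x_ex_{e'}x_{e''},\qquad f=(g+6|p|)^{1/3}.
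\]
The function $f^3=2\max\{\tr H_+^3,\tr(-H)_+^3\}$ is convex, because the trace of a convex function of $H$ is convex. It is also even, homogeneous of degree three, and positive away from zero. So $f$ is a norm, and $f(x)\le2^{1/3}\|H\|_{S_2}\le2|x|$.

Let $\Gamma=\E g(Z)$. From $k^{-1/2}\|H\|_{S_2}^3\le g\le k\|H\|_\op^3$ we get $\Gamma\asymp k^{5/2}$. Both $|\nabla g|$ and $|\nabla p|$ are at most $C\sqrt k\|H\|_\op^2$. So $g(Z)-\Gamma$, $p(Z)$ and $|\nabla p(Z)|$ have $L_4$ norm at most $Ck^{3/2}$. Since $|y^{1/3}-1-(y-1)/3|\le(y-1)^2$ for $y\ge0$,
\begin{equation}\label{eq:lin}
f(Z)=\Gamma^{1/3}\Bigl(1+\frac{g(Z)-\Gamma}{3\Gamma}+\frac{2|p(Z)|}\Gamma+\zeta\Bigr),\qquad\|\zeta\|_{L_2}\le Ck^{-2}.
\end{equation}
In particular, $M:=\E f(Z)\asymp\Gamma^{1/3}\asymp k^{5/6}$.

\emph{Step 2: the Gaussian coefficient.} Let $p(\partial)$ be the differential operator with symbol $p$. We show that
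\begin{equation}\label{eq:coef}
p(\partial)^2P_1f(0)\ge c\,dM .
\end{equation}
Expand $p(z)^2$ into monomials and replace each square $z_e^2$ by $\chi_e=z_e^2-1$. Call the result $w(z)$. Integration by parts gives $p(\partial)^2P_1F(0)=\E[F(Z)w(Z)]$ for every $F$ of polynomial growth. In particular, $\E w(Z)=0$. Let $\sigma^2=\E p(Z)^2=\binom k3$. Sorting pairs of triangles by the number of edges they share gives
\[
p^2-\sigma^2-w=4\sum_{\text{4-cycles }\gamma}\ \prod_{e\in\gamma}z_e+(k-2)\sum_e\chi_e+\sum_{\{e,e'\}\text{ adjacent}}\chi_e\chi_{e'} .
\]
The terms on the right are orthogonal under the Gaussian measure. Hence $\|p^2-\sigma^2-w\|_{L_2}\le Ck^2$, and so $\|w\|_{L_2}\le Ck^3$.

Let $N=p(Z)/\sigma$. The expansion of $p^2$ contains at least $ck^6$ distinct monomials that come from vertex-disjoint triangles. Each has mean zero and is orthogonal to all the other monomials in the expansion. So $\E(N^2-1)^2\ge c$. Since $\E N^2=1$, Cauchy--Schwarz and the first standard fact give
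\[
\E[|N|(N^2-1)]=\E\frac{(N^2-1)^2}{1+|N|}\ge\frac{(\E(N^2-1)^2)^2}{\E[(N^2-1)^2(1+|N|)]}\ge c .
\]
It follows that
\begin{equation}\label{eq:pw}
\E[|p(Z)|w(Z)]\ge c\sigma^3-C\sigma k^2\ge ck^{9/2}.
\end{equation}

Next we bound the contribution of $g$. The derivative of $H\mapsto3H|H|$ acts in an eigenbasis of $H$ by entrywise multiplication with the divided differences of $t\mapsto3t|t|$ at the eigenvalues \citep[Theorem V.3.3]{Bha97}. So $g$ is $C^2$ and $\|\nabla^2g(x)\|_\op\le C\|H\|_\op$. Write $p=\frac13\sum_ex_ep_e$, where $p_e=\partial p/\partial x_e$ is a multilinear quadratic form. Then $p_e(\partial)P_{1/2}F(x)=2\E[F(x+Z/\sqrt2)p_e(Z)]$. Using $P_1=P_{1/2}P_{1/2}$ and H\"older's inequality, we obtain
\begin{equation}\label{eq:gw}
|\E[g(Z)w(Z)]|=\frac49\Bigl|\E\Bigl[\nabla p(Z)^\top\,\nabla^2g\Bigl(\frac{Z+Z'}{\sqrt2}\Bigr)\nabla p(Z')\Bigr]\Bigr|\le Ck^{7/2}.
\end{equation}
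Multiply \eqref{eq:lin} by $w(Z)$ and take expectations. By \eqref{eq:pw} and \eqref{eq:gw}, $\E[f(Z)w(Z)]\ge\Gamma^{1/3}(ck^2-Ck)$. This proves \eqref{eq:coef} for large $k$.

\emph{Step 3: the random vector.} Let $\ell=L/1500\ge1$. Take independent uniform signs $u_1,\ldots,u_k$, a variable $\eta\sim\mathrm{Bernoulli}(1/\ell)$, and $Z$, all independent. Put
\[
W=\sqrt\ell\,\eta\,(u_iu_j)_{i<j},\qquad X=(W+Z)/\sqrt2 .
\]
Then $|W|^2\le\ell d$ and $W\in\cP(d,81\ell)$, so $X\in\cP(d,23\ell)$. A product of three coordinates of $W$ has mean $\sqrt\ell$ if the edges form a triangle, and mean zero otherwise. Hence $\tau:=\tau_W=\sqrt\ell\,p(\partial)$.

Let $\mu$ be the law of $W$, and write $\delta=\mu-P_1=\tau+R$ with $R=R_W-R_Z$. We have $\sqrt{2n}\,\E f(S_n)=\mu^nP_nf(0)$. So \eqref{eq:berg} with $r=3$ gives
\begin{equation}\label{eq:third}
\sqrt{2n}\,M\,\cE_n(X,f)\ge n\,\delta P_{2n-1}f(0)+\binom n2\delta^2P_{2n-2}f(0)-\binom n3\|\delta^3P_nf\|_\infty .
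\end{equation}
Put $s=n/5$ and $\epsilon=(\ell d^{3/2}/n)^{1/2}$. The assumption on $n$ makes $\epsilon$ as small as we wish, and allows $\lambda=1$ in Lemma~\ref{lem:rem}.

For the first term in \eqref{eq:third}, note that $\nabla^2P_tf(x)=t^{-1/2}\E[\nabla f(x+\sqrt tZ)Z^\top]$ and $|\nabla f|\le2$. Bessel's inequality, applied to each row, gives $\|\nabla^2P_tf\|_{S_2}\le2t^{-1/2}$. Since $\tau P_{2n-1}f(0)=0$, Lemma~\ref{lem:rem} yields
\[
n|\delta P_{2n-1}f(0)|\le C\ell d/\sqrt n .
\]
For the other two terms, the factorization \eqref{eq:factor} and Lemmas~\ref{lem:convex}--\ref{lem:skew} give
\[
\|(\delta^2-\tau^2)P_{4s}f\|_\infty\le\frac{C\epsilon\ell dM}{n^{5/2}},\qquad
\|\delta^2P_{4s}f\|_\infty\le\frac{C\ell dM}{n^{5/2}},\qquad
\|\delta P_s\|_\TV\le\frac{C\epsilon}n .
\]
The last two bounds imply $\|\delta^3P_nf\|_\infty\le C\epsilon\ell dMn^{-7/2}$. Finally, by homogeneity of $f$ and \eqref{eq:coef},
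\[
\tau^2P_{2n-2}f(0)=\ell\,(2n-2)^{-5/2}\,p(\partial)^2P_1f(0)\ge c\,\ell dMn^{-5/2}.
\]
Substituting in \eqref{eq:third} gives
\[
\cE_n(X,f)\ge\frac{\ell d}n\Bigl(c-\frac CM-C\epsilon\Bigr).
\]
Since $M\asymp k^{5/6}$, this is at least $cLd/n$ when $k$ is large and $\epsilon$ is small.

\emph{Step 4: other dimensions and bounded summands.} For general $d$, take the largest $k$ with $\binom k2\le d$. If the inequality is strict, append independent standard Gaussian coordinates $y$ to $X$, which keeps $X$ in $\cP(d,23\ell)$. Use the norm $f(x)+a|y|$, with $a$ chosen so that both terms have Gaussian mean $M$. This halves the relative error, and proves the first assertion.

For the second, apply \eqref{eq:trunc} to this example with $t=n/8$. It produces $X^\circ\in\cP(d,64\cdot23\ell)\subseteq\cP(d,L)$ with $|X^\circ|^2\le n$. We have $|X|^2\le\ell d+|Z|^2$ for a standard Gaussian $Z\in\R^d$. By \eqref{eq:lip}, the last term of \eqref{eq:trunc} is at most
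\[
C\sqrt{nd}\;\PP(|Z|^2>n/16)^{1/2}\le1/n
\]
for $n\ge CLd$. So $\cE_n(X^\circ,f^\circ)\ge(cLd-1)/n$, which suffices for large $d$.\qed

\section{Proofs of Theorem~\ref{thm:heavy} and Proposition~\ref{prop:count}}\label{app:heavy}
Both proofs use a standard construction of four-wise independent signs \citep{ABI86}. Take a field whose size is a power of two in $[d,2d)$. Evaluate a uniformly random polynomial of degree at most three at $d$ distinct points, and apply a map that sends half of the field to $1$ and half to $-1$. The resulting vector $\varepsilon\in\{-1,1\}^d$ has the same moments up to order four as a vector of independent signs. Hence $\varepsilon\in\cP(d,3)$. Its support $\mathcal V$ spans $\R^d$ and has at most $16d^4$ points. We assume throughout that $d$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Let $f(x)=d^{-1/2}\max_{v\in\mathcal V}|\ip vx|$. Then $M:=\E f(Z)\le\sqrt{2\log(32d^4)}\le4\sqrt{\log d}$. Put
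\[
t=20\sqrt{\log d},\qquad q=\frac{Ld^2}{6t^4n^2},\qquad b=t\sqrt{n/d},\qquad\theta=qb^2 .
\]
The assumption on $n$ gives $nq\le1$, and $t^2\le d$ gives $\theta\le nq$. With $\eta\sim\mathrm{Bernoulli}(q)$, $\varepsilon$ and $Z$ independent, define
\[
X=\sqrt{1-\theta}\,Z+b\,\eta\,\varepsilon .
\]
This vector is centered and isotropic. For unit vectors $a$,
\[
\E\ip aX^4\le3(1-\theta)^2+6\theta(1-\theta)+3qb^4\le3+L/2\le L .
\]
Condition on $\eta_1,\ldots,\eta_n$. If all of them vanish, the conditional mean of $f(S_n)$ is $\sqrt{1-\theta}\,M$. If some $\eta_i=1$, average out everything except $\varepsilon_i$. By Jensen's inequality, the conditional mean is then at least $\E f(b\varepsilon_i/\sqrt n)=t\ge5M$. The second case has probability $\omega=1-(1-q)^n\ge nq/2$. Therefore
\[
1+\cE_n(X,f)\ge(1-\omega)(1-\theta)+5\omega\ge1-\theta+4\omega\ge1+nq ,
\]
and $nq=cLd^2/(n\log^2d)$.
\end{proof}

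\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $\ell=L/3$ and $X=\sqrt\ell\,\eta\,\varepsilon$, with $\eta\sim\mathrm{Bernoulli}(1/\ell)$ independent of $\varepsilon$. Then $X\in\cP(d,L)$ and $|X|^2\le Ld$. Let $r=\lfloor d/(400\log d)\rfloor$, and let $\mathcal S$ be the set of sums of at most $r$ elements of $\mathcal V$, with repetitions allowed. It has at most $(16d^4+1)^r\le e^{d/80}$ points. Let $f$ be the support function of the symmetric convex body
\[
K=\{a:\ |a|\le1\text{ and }|\ip ay|\le|y|/4\text{ for all }y\in\mathcal S\}.
\]
Then $f(x)\le|x|$ for all $x$, and $f(y)\le|y|/4$ for $y\in\mathcal S$.

A uniform unit vector violates the constraint for a given $y$ with probability at most $2e^{-d/32}$. By a union bound, $\E f(Z)\ge\E|Z|\cdot\PP(Z/|Z|\in K)\ge\frac34\sqrt d$. On the other hand, $S_n$ is a multiple of a point of $\mathcal S$ unless $\sum_i\eta_i>r$. For $n\le\ell r/64$, that event has probability at most $1/64$. By Cauchy--Schwarz, $\E f(S_n)\le\frac14\sqrt d+\frac18\sqrt d$, and so $\cE_n(X,f)\le-1/2$.
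\end{proof}

\end{document}
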